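# A Midpoint Proof of the Bias Bound for Truncated Importance Sampling in Experience Replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experience replay with truncated importance weights is considered. Wawrzyński and Pacut showed that, for bounded update terms, regular policies and a fixed evaluated parameter, the bias of their estimator is at most $c\delta^2$, where $\delta$ bounds the distance from that parameter to those which generated the data. We give a short, self-contained proof with an explicit constant. It consists in integrating one pointwise inequality between three probability densities, the third of which belongs to the policy halfway between the other two. As a supplement, we show that if the policy is regular on the whole Euclidean parameter space, the bias is exponentially small in $1/\delta$.

## 1 Introduction

We consider a learning agent that evaluates a policy on data recorded under other policies. Importance weights correct for the mismatch. Truncating them bounds the variance and introduces a bias [2, 8]. The main theoretical result of Wawrzyński and Pacut [11, Proposition 4] bounds this bias for Actor-Critic methods with experience replay. If the update terms are bounded and the policy is regular, the bias at a fixed parameter is at most quadratic in the distance between the parameters. The method was developed further in [10]. Zheng et al. [12] analyze a different, one-step replay estimator under bounded scores and uniform ergodicity.

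The proof in [11] has four stages. The bias is bounded by the probability that a density ratio exceeds the threshold $b$. This probability is bounded for a single action. A union bound with thresholds $b^{1/k}$ extends the result to $k$ independent actions. Finally, the bounds are summed over the horizon. The first two stages are delegated to the dissertation [9], and the last two are sketched. One could instead assemble a proof from standard facts on divergences: bound the one-step relative entropy or Hellinger distance, pass to trajectories by a chain rule or by induction, and convert the outcome into a bound on the truncated mass.

The approach taken here is as follows. Let $p$ and $q$ be the trajectory densities of the evaluated and the recording policies, and let $m$ be the density obtained by averaging their parameters at each step. We show that, on every trajectory,

$$
p-\min\{p,bq\}\le \frac{b}{b-1}\bigl(p+q-2(1-\varepsilon)m\bigr),
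$$

where $\varepsilon$ is proportional to the trajectory length times $\delta^2$. The left side is the mass lost by truncation. The right side integrates to $2b\varepsilon/(b-1)$, because $p$, $q$ and $m$ each integrate to one. The proof needs no tail estimate, union bound, chain rule, moment of the score, or differentiation under an integral. The actions need not be independent.

The ingredients have precedents. The lost mass is known as the $E_\gamma$ divergence, here with $\gamma=b$. Its comparison with Hellinger-type divergences is studied by Sason [5], and comparing divergences through pointwise inequalities is a standard method [6]. In an exponential family, the geometric mean of two densities is exactly proportional to the density at the midpoint of their natural parameters; see, e.g., [3]. Our contribution is to apply an inequality version of this fact to whole trajectories, which reduces the theorem of [11] to the normalization of densities.

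Section 2 fixes the notation. Sections 3 and 4 contain the whole proof. Section 5, on which the proof does not depend, examines how tight the bound is.

## 2 Problem Formulation

An agent acts in a Markov Decision Process with transition kernel $P(ds'\mid s,a)$, which includes any restarts after terminal states. Its policy is a family of probability densities $\pi(a;s,\theta)$ with respect to a $\sigma$-finite measure $da$. The parameter $\theta$ ranges over $\Theta=\mathbb R^n$ or, more generally, over a convex set $\Theta\subseteq\mathbb R^n$. All functions below are measurable.

### 2.1 The Estimated Direction

We number time so that the replayed state is $s_0$, and condition on the history up to and including this state. As in [11], the evaluated Actor parameter $\theta$ and the Critic parameter $\upsilon$ are fixed. They are not functions of the replayed data.

The algorithms of [11] adjust their parameters along vectors of the form

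$$
G(\theta,\upsilon)\sum_{k\ge0}(\alpha\rho)^k z_k(\theta,\upsilon),\qquad \alpha,\rho\in[0,1).
$$

All that matters here is that $F_k=G(\theta,\upsilon)z_k(\theta,\upsilon)$ is a vector function of the path $(a_0,s_1,\dots,a_k,s_{k+1})$. If $G$ and $z_k$ are uniformly bounded, so are the $F_k$. The direction to be estimated, for the Actor and the Critic alike, is

$$
\phi=\sum_{k\ge0}\beta^k\,E_\theta F_k,\qquad \beta=\alpha\rho, \tag{1}
$$

where $E_\theta$ means that every action is drawn with parameter $\theta$.

### 2.2 The Recorded Experience

The recorded actions are drawn as $a_j\sim\pi(\cdot\,;s_j,\theta_j)$ with $\theta_j\in\Theta$, and $E$ denotes the corresponding expectation. Each $\theta_j$ may be a constant or a function of the path up to $s_j$. Independent internal randomness of the learner is covered by conditioning on it. Let $\delta$ be a number such that

$$
\|\theta_j-\theta\|\le\delta\qquad\text{for all } j\ge0. \tag{2}
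$$

For constant parameters we may take $\delta=\sup_j\|\theta_j-\theta\|$, as in [11]. For random ones it is enough that (2) holds almost surely, since $\theta_j$ can be redefined as $\theta$ wherever it fails.

## 3 Truncation of a Density Ratio

In [11], a policy is called $(M_1,M_2)$-regular if, in every state,

1. its density is differentiable in $\theta$;
2. its Fisher information has trace at most $M_1$;
3. the Hessian of $\ln\pi(a;s,\theta)$ in $\theta$ has all its eigenvalues in $[-M_2,M_2]$.

We use only the lower bound in the third condition, which implies that

$$
\theta\mapsto \ln\pi(a;s,\theta)+\tfrac12M_2\|\theta\|^2\quad\text{is convex for all } a,s. \tag{R}
$$

Actions that have density zero in a given state for every parameter play no role and are ignored. Let us apply (R) at the midpoint of $\theta$ and $\theta'$. Since $\frac12\|\theta\|^2+\frac12\|\theta'\|^2-\|\frac{\theta+\theta'}2\|^2=\frac14\|\theta-\theta'\|^2$, we obtain

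$$
\sqrt{\pi(a;s,\theta)\,\pi(a;s,\theta')}\ \ge\ e^{-M_2\|\theta-\theta'\|^2/8}\;\pi\Bigl(a;s,\frac{\theta+\theta'}2\Bigr). \tag{3}
$$

The next proposition turns a lower bound on a geometric mean into an upper bound on the loss caused by truncation. We write $x_+=\max\{x,0\}$, so that $p-\min\{p,bq\}=(p-bq)_+$.

**Proposition 1.** *Let $b>1$, and let numbers $p,q,m,\varepsilon\ge0$ satisfy $\sqrt{pq}\ge e^{-\varepsilon}m$. Then*

$$
(p-bq)_+\le\frac{b}{b-1}\bigl(\sqrt p-\sqrt q\bigr)^2\le\frac b{b-1}\bigl(p+q-2(1-\varepsilon)m\bigr). \tag{4}
$$

*Proof.* The first inequality is trivial if $p\le bq$. Otherwise it follows from the identity

$$
b(\sqrt p-\sqrt q)^2-(b-1)(p-bq)=(\sqrt p-b\sqrt q)^2 .
$$

For the second, expand the square and use $e^{-\varepsilon}\ge1-\varepsilon$. ∎

## 4 Experience Replay

Let us define three functions of the path:

$$
p_k=\prod_{j=0}^k\pi(a_j;s_j,\theta),\qquad
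q_k=\prod_{j=0}^k\pi(a_j;s_j,\theta_j),\qquad
m_k=\prod_{j=0}^k\pi\Bigl(a_j;s_j,\frac{\theta+\theta_j}2\Bigr).
$$

Integrals of such functions are taken with respect to $\prod_{j=0}^k da_j\,P(ds_{j+1}\mid s_j,a_j)$. Thus $p_k$ is the density of the path under $E_\theta$, and $q_k$ is its density under $E$. In each product the $j$-th parameter is determined before $a_j$ is drawn. Integrating out $s_{k+1},a_k,\dots,s_1,a_0$ in this order therefore gives

$$
\int p_k=\int q_k=\int m_k=1. \tag{5}
$$

Fix a threshold $b>1$. Let $K$ be independent of the data, with $\Pr(K\ge k)=\rho^k$ for $k=0,1,\dots$. The estimator of [11] is

$$
\hat\phi^{\,b}=\sum_{k=0}^K\alpha^kF_k\min\{p_k/q_k,\,b\}. \tag{6}
$$

The following statement contains Proposition 4 of [11].

**Proposition 2 (main result).** *Suppose that $\|F_k\|\le B$ for all $k$, that (2) holds, and that the policy satisfies (R), as every $(M_1,M_2)$-regular policy does. Then, for every replayed state and all fixed $\theta,\upsilon$,*

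$$
\bigl\|E\hat\phi^{\,b}-\phi\bigr\|\le\frac{b\,B\,M_2}{4(b-1)(1-\alpha\rho)^2}\;\delta^2. \tag{7}
$$

*Proof.* The $k$-th term of (6) has norm at most $\alpha^kBb$, so expectations may be taken term by term:

$$
E\hat\phi^{\,b}=\sum_{k\ge0}\beta^k\int F_k\min\{p_k,bq_k\}.
$$

By (1), $\phi=\sum_k\beta^k\int F_kp_k$. Hence

$$
\bigl\|E\hat\phi^{\,b}-\phi\bigr\|\le B\sum_{k\ge0}\beta^k\int(p_k-bq_k)_+ . \tag{8}
$$

Multiplying (3) along the path and using (2), we get $\sqrt{p_kq_k}\ge e^{-\varepsilon_k}m_k$ with $\varepsilon_k=(k+1)M_2\delta^2/8$. By (4) and (5),

$$
\int(p_k-bq_k)_+\le\frac b{b-1}\bigl(1+1-2(1-\varepsilon_k)\bigr)=\frac{b\,M_2\,\delta^2}{4(b-1)}\,(k+1).
$$

Insert this in (8) and use $\sum_{k\ge0}(k+1)\beta^k=(1-\beta)^{-2}$. ∎

The constant in (7) involves neither $M_1$ nor the dimension. For fixed $b$, its order in the horizon is $(1-\beta)^{-2}$. The series $\sum_k(k+1)^3\beta^k$ that appears in [11] has order $(1-\beta)^{-4}$. The variance is bounded as well, since $\|\hat\phi^{\,b}\|\le Bb/(1-\alpha)$.

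*Remark.* A somewhat longer argument uses the Fisher information in place of (R). Let $\pi$ be positive and continuously differentiable in $\theta$, with Fisher information of trace at most $M_1$. Write $\sqrt{\pi(a;s,\theta)}-\sqrt{\pi(a;s,\theta')}$ as an integral along the segment joining the parameters. The Cauchy–Schwarz inequality and Tonelli's theorem give the classical estimate (cf. [7, Section 7.2])

$$
\int\Bigl(\sqrt{\pi(a;s,\theta)}-\sqrt{\pi(a;s,\theta')}\Bigr)^2da\le \tfrac14M_1\|\theta-\theta'\|^2.
$$

Integrating backwards as in (5) and applying Bernoulli's inequality, we get

$$
\int\sqrt{p_kq_k}\ge(1-M_1\delta^2/8)_+^{k+1}\ge1-(k+1)M_1\delta^2/8.
$$

The first inequality in (4) then yields (7) with $M_1$ in place of $M_2$.

## 5 Tightness Study

### 5.1 Small Parameter Distances

For small $\delta$, a better bound results if the auxiliary parameter is placed far beyond $\theta$ instead of at the midpoint. This controls a high moment of the importance weight. Moments of the weight are used to bound truncation bias in [4], and their use along adaptive sequences is familiar from differential privacy [1].

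**Proposition 3.** *In addition to the assumptions of Proposition 2, let $\Theta=\mathbb R^n$ and $M_2,\delta>0$. Choose $r>1$ with $\beta r<1$, and put $\kappa=\sqrt{2\ln r/M_2}$. Then*

$$
\bigl\|E\hat\phi^{\,b}-\phi\bigr\|\le\frac{Br}{1-\beta r}\;b^{\,1-\kappa/\delta}.
$$

*Proof.* Let $u>1$ solve $u(u-1)\delta^2=\kappa^2$, so that $u\ge\kappa/\delta$. Put $\eta_j=\theta_j+u(\theta-\theta_j)$ and $w_k=\prod_{j=0}^k\pi(a_j;s_j,\eta_j)$. As in (5), $\int w_k=1$. Since $\theta=\frac1u\eta_j+(1-\frac1u)\theta_j$, condition (R) gives

$$
u\ln\pi(a;s,\theta)\le\ln\pi(a;s,\eta_j)+(u-1)\ln\pi(a;s,\theta_j)+\tfrac12M_2u(u-1)\|\theta-\theta_j\|^2 .
$$

The last term is at most $\ln r$, so $p_k^u\le r^{k+1}q_k^{u-1}w_k$. Consequently,

$$
(p_k-bq_k)_+\le p_k\Bigl(\frac{p_k}{bq_k}\Bigr)^{u-1}\le b^{1-u}r^{k+1}w_k .
$$

Integrate and sum the geometric series in (8). ∎

### 5.2 A Gaussian Example

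Let $\pi(\cdot\,;s,\theta)$ be the normal density with mean $\theta\in\mathbb R$ and variance 1. Take $\theta_j=0$, $\theta=\delta>0$ and $F_k=1$. Then $B=M_1=M_2=1$, and (8) is an equality.

Under $p_k$, the variable $\ln(p_k/q_k)$ is normal with variance $v_k=(k+1)\delta^2$ and mean $v_k/2$. Where it is at least $h=\ln(2b)$, we have $p_k-bq_k\ge p_k/2$. Thus, with $Z$ standard normal,

$$
|E\hat\phi^{\,b}-\phi|\ge\frac12\sum_{k\ge0}\beta^k\Pr\bigl(\sqrt{v_k}\,Z+v_k/2\ge h\bigr). \tag{9}
$$

*Dependence on the horizon.* Let $\beta\ge1/2$ and $\delta^2=2h(1-\beta)$. For $k\ge k_0=\lfloor1/(1-\beta)\rfloor$ we have $v_k/2\ge h$, so the probability in (9) is at least $1/2$. Also $\beta^{k_0}\ge\beta^{1/(1-\beta)}\ge1/4$. The bias is therefore at least

$$
\frac1{16(1-\beta)}=\frac{\delta^2}{32h(1-\beta)^2}.
$$

Hence the order $(1-\beta)^{-2}$ in (7) cannot be improved in a quadratic bound valid for all $\delta$.

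*Dependence on $\delta$.* Fix $\beta\in(0,1)$ and let $\delta\le1$. Keep only the term $k=\lfloor1/\delta\rfloor$ in (9), for which $v_k\ge\delta$. Since $\Pr(Z\ge x)\ge e^{-(x+1)^2/2}/\sqrt{2\pi}$ for $x\ge0$, the bias is at least

$$
\tfrac12\,\beta^{1/\delta}\Pr\bigl(Z\ge h/\sqrt\delta\bigr)\ge e^{-C/\delta},
$$

where $C$ depends only on $b$ and $\beta$. Hence the order $1/\delta$ of the exponent in Proposition 3 cannot be improved.

## 6 Conclusions

For bounded update terms and a fixed evaluated parameter, the quadratic bias bound of Wawrzyński and Pacut follows from midpoint convexity, one completed square, and the normalization of densities. Of their regularity conditions, the proof needs only the lower bound on the Hessian of the log-density. It allows the recording policy to adapt along the trajectory, and its constant has the optimal order in the horizon for a fixed threshold. When the Hessian bound holds on all of $\mathbb R^n$, moving the auxiliary parameter beyond the evaluated one shows that the bias is exponentially small in $1/\delta$.
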